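# Critical values without resampling for goodness-of-fit tests of max-stable random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grenander–Rosenblatt statistic of the extremal integrated periodogram has a model-dependent limit, and its critical values are usually obtained by simulation or by a bootstrap. We ask how much they can depend on the model. For max-stable fields on $\mathbb Z^2$, the 5% critical value divided by a single scale $\sigma$ lies between $1.960$ and $2.498$, and both constants are sharp over models and weight functions. For the constant weight, $\sigma^2$ is $16\pi^4$ times the sum of the extremogram, which gives a test in closed form. For time series we identify the least favourable law exactly. We also show that the row–column stationary bootstrap proposed for this test converges to $\sqrt3$ times the true limit, so that its nominal 5% test has asymptotic level below 0.07%.

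## 1 Introduction

Max-stable random fields, such as max-moving averages and Brown–Resnick fields, are standard models for spatial extremes. With independent replicates, their fit can be checked through extremal coefficients (Kojadinovic et al., 2015). With a single realization, one can use the extremogram (Davis and Mikosch, 2009; Cho et al., 2016) and its Fourier transform (Damek et al., 2023). Mikosch and Zhao (2015) built a Grenander–Rosenblatt test for time series in this way, and Niu et al. (2025) extended it to $\mathbb Z^2$.

The test statistic converges to $T=\sup|G|$, where $G$ is a Gaussian field whose covariance involves all four-point tail probabilities of the model. Both papers therefore approximate the critical value numerically. We ask a question that seems not to have been raised: *how much can the critical value depend on the model?* The answer is that, up to scale, it varies very little. Let $\sigma^2$ be the variance of $G$ at the upper corner of the frequency domain, and let $\bar\Phi$ be the standard normal tail. We prove that
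$$
2\bar\Phi(x)\le \mathbb P(T>\sigma x)\le 8\bar\Phi(x),\qquad x>0,
$$
and that neither constant can be improved. The reason is that $G$ is a Gaussian combination of *distribution functions*, one for each shape of a cluster of extremes. Such a field is dominated by a Brownian sheet, and clusters of very different dimensions come arbitrarily close to the domination.

We then ask whether the bootstrap of Niu et al. (2025), which resamples rows and columns separately, finds this critical value. It does not: its limit is $\sqrt3\,G$, so their Theorems 3 and 5 need to be corrected. At the usual levels, the limiting bootstrap threshold exceeds our universal upper bound in every model.

Several ingredients come from earlier work. Extremograms are written as mean set covariances in Strokorb et al. (2015), and cluster formulas for asymptotic variances are standard (Drees and Rootzén, 2010). Adler and Brown (1986) found that an anti-diagonal distribution is the worst case for the bivariate Kolmogorov–Smirnov statistic, and our extremal example imitates it on a logarithmic frequency scale. For crossed random effects, resampling single rows and columns is known to triple the error variance; see McCullagh (2000), Owen (2007) and also Menzel (2021). Our bootstrap theorem is a functional counterpart of that fact for blocks, spatial dependence and rare events.

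Section 2 introduces the clusters and the test. Section 3 gives the bounds and their sharpness, Section 4 treats the bootstrap, and Section 5 contains examples. The proofs are in the Supplementary Material.

## 2 Methodology: a test in closed form

### 2.1 Fourier analysis of the extremal clusters

Let $(X_t)_{t\in\mathbb Z^2}$ be a stationary max-stable field with unit Fréchet margins. Write $\|\cdot\|$ for the maximum norm, $|C|$ for the cardinality of a set $C$, and $\Pi^2=[0,2\pi]^2$. The extremogram and the extremal spectral density are
$$
\gamma(h)=\lim_{x\to\infty}\mathbb P(X_h>x\mid X_0>x),\qquad f(\omega)=\sum_{h\in\mathbb Z^2}\gamma(h)\cos(h^\top\omega),
$$
and we suppose that $f(0)<\infty$.

By de Haan (1984), $X=\sup_iY_i$ for a Poisson process $\{Y_i\}$ of non-negative functions whose intensity is homogeneous of order $-1$. The non-empty sets $\{t:Y_i(t)>a\}$ therefore form a Poisson process with intensity $\nu/a$, where $\nu$ does not depend on $a$. Their union is $\{t:X_t>a\}$. The numbers
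$$
\nu[t_1,\dots,t_k]:=\nu\{C:t_1,\dots,t_k\in C\}=\lim_{x\to\infty}x\,\mathbb P\big(\min_jX_{t_j}>x\big)
$$
determine $\nu$, so $\nu$ is shift invariant. Moreover, $\nu[t]=1$ and $\nu[0,h]=\gamma(h)$.

Since $\int|C|\mathbf 1(t\in C)\,\nu(dC)=f(0)$, almost every $C$ is finite. Choose one representative, called a *shape*, from each translation class of finite non-empty sets, and put $q(C)=\nu(\{C\})$. Sums over $C$ will run over the shapes. Define
$$
\kappa_C(h)=|\{t:t,t+h\in C\}|,\qquad D_C(x)=\Big|\sum_{t\in C}e^{\mathrm it^\top x}\Big|^2=\sum_h\kappa_C(h)\cos(h^\top x).
$$
Counting translates gives $\gamma=\sum_Cq(C)\kappa_C$ and $f(0)=\sum_Cq(C)|C|^2$, as well as
$$
\Sigma(h,h'):=\sum_{s\in\mathbb Z^2}\nu[0,h,s,s+h']=\sum_Cq(C)\kappa_C(h)\kappa_C(h'). \tag{1}
$$

For a weight $g\ge0$ and $[0,\omega]=[0,\omega_1]\times[0,\omega_2]$, set
$$
\psi_h(\omega)=\int_{[0,\omega]}g(x)\cos(h^\top x)\,dx,\qquad \Psi_C(\omega)=\int_{[0,\omega]}g(x)D_C(x)\,dx .
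$$
With $\omega^+=(2\pi,2\pi)$ and $w_C=\Psi_C(\omega^+)$, the scale of the test is defined by $\sigma^2=\sum_Cq(C)w_C^2$. If $g\equiv1$, then $w_C=4\pi^2|C|$, and hence
$$
\sigma=4\pi^2\sqrt{f(0)}. \tag{2}
$$
For a general weight, $\sigma\le4\pi^2\|g\|_\infty\sqrt{f(0)}$.

### 2.2 Test statistic and the critical value

The field is observed on $\Lambda_n=\{1,\dots,n\}^2$. Choose $a_{m_n}$ with $\mathbb P(X_0>a_{m_n})=1/m_n$, and put $I_t=\mathbf 1(X_t>a_{m_n})$ and $\tilde I_t=I_t-1/m_n$. With $\lambda_j=2\pi j/n$, let
$$
\tilde\gamma(h)=\frac{m_n}{n^2}\sum_{t,t+h\in\Lambda_n}\tilde I_t\tilde I_{t+h},\qquad
\tilde\psi_h(\omega)=\frac{4\pi^2}{n^2}\sum_{j\in\Lambda_n:\ \lambda_j\in[0,\omega]}g(\lambda_j)\cos(h^\top\lambda_j).
$$
As in Niu et al. (2025), the extremal integrated periodogram and the Grenander–Rosenblatt statistic are given by
$$
\tilde J_n=\sum_{\|h\|<n}\tilde\gamma(h)\tilde\psi_h,\qquad G_n=\frac n{\sqrt{m_n}}\big(\tilde J_n-\mathbb E\tilde J_n\big),\qquad T_n=\sup_{\omega\in\Pi^2}|G_n(\omega)|.
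$$

Let $z_p=\bar\Phi^{-1}(p)$. We propose to reject a specified model at level $\alpha$ when
$$
T_n>z_{\alpha/8}\,\sigma. \tag{3}
$$
The centering is explicit, because $\operatorname{cov}(I_0,I_h)=(1-1/m_n)^{2-\gamma(h)}-(1-1/m_n)^2$. For $g\equiv1$, the test thus uses only the extremogram of the null model. A parametric family is rejected when (3) holds for each of its members. Margins are treated as known throughout.

## 3 Bounds for the asymptotic distribution of the test statistic

### 3.1 Conditions

**Assumption 1.** The extremogram satisfies $\sum_h\|h\|^2\gamma(h)<\infty$. Furthermore, $m_n/(\log n)^4\to\infty$ and $m_n/n^2\to0$.

No isotropy or mixing condition is imposed. The class of weights is that of Niu et al. (2025).

**Assumption 2.** The function $g:\Pi^2\to[0,\infty)$ is Lipschitz and not identically zero. Its mixed increment over any rectangle is bounded in absolute value by a constant times the area of the rectangle.

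### 3.2 The limiting field and its supremum

We first write the limit in terms of the shapes.

**Theorem 1.** *Under Assumptions 1 and 2, $G_n$ converges in distribution, in the uniform norm, to the continuous Gaussian field*
$$
G=\sum_C\sqrt{q(C)}\,N_C\Psi_C, \tag{4}
$$
*where the $N_C$ are independent standard normal variables.*

The convergence itself is stated, under mixing conditions, in Theorem 2 of Niu et al. (2025). We obtain it from a weighted version that is needed in Section 4. The point of (4) is that each $\Psi_C$ is the distribution function of a positive measure.

Let $T=\sup_\omega|G(\omega)|$, and let $c(\alpha)$ be its $(1-\alpha)$-quantile.

**Theorem 2.** *Under Assumptions 1 and 2, for every $x>0$,*
$$
2\bar\Phi(x)\le\mathbb P(T>\sigma x)\le8\bar\Phi(x). \tag{5}
$$
*In particular, $z_{\alpha/2}\le c(\alpha)/\sigma\le z_{\alpha/8}$. The left inequality in (5) is an equality if and only if $\Psi_C/w_C$ is the same function for all shapes with $q(C)>0$.*

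Consequently, the test (3) has asymptotic level in $[\alpha/4,\alpha]$. Its version for a parametric family has asymptotic level at most $\alpha$, since it rejects only if the true member is rejected. The lower bound in (5) is attained for every weight, for example by an independent field.

### 3.3 Least favourable models

Let $P_g(x)$ be the supremum of $\mathbb P(T>\sigma x)$ over all fields satisfying Assumption 1. Let $B$ be a standard Brownian motion on $[0,1]$.

**Theorem 3.** *Let $x\ge1$.*

*(a) Suppose that $g$ satisfies Assumption 2, is positive at $(0,0)$, and vanishes at the other three corners of $\Pi^2$. Then*
$$
P_g(x)\ge\mathbb P(\max B-\min B>x)\ge8\bar\Phi(x)-16\bar\Phi(2x).
$$

*(b) If $g\equiv1$, then $P_g(x)\ge\mathbb P(\max|B|>x)\ge4\bar\Phi(x)-4\bar\Phi(3x)$.*

An example in (a) is $g(\omega)=(2\pi-\omega_1)(2\pi-\omega_2)$. The fields used in the proof have a finite range of dependence, and those in (a) are invariant under the symmetries of the square lattice.

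At $x=z_{0.05/8}$, the gap $16\bar\Phi(2x)$ is less than $5\cdot10^{-6}$. Over all models and weights, the infimum and supremum of $c(0.05)/\sigma$ are therefore $1.960$ and $2.498$, to three decimals. For the particular weight $g\equiv1$ we have not determined the supremum. It lies between $2.241$ and $2.498$.

For time series the constant weight has an exact answer. The limit in Theorem 15 of Mikosch and Zhao (2015) has the covariance structure (1) on $\mathbb Z$. It is thus the process (4), with shapes $C\subset\mathbb Z$ and $\Psi_C(\omega)=\int_0^\omega D_C$ for $\omega\in[0,\pi]$.

**Theorem 4.** *For every $x>0$,*
$$
\sup_X\ \mathbb P\Big(\sup_{0\le\omega\le\pi}|G(\omega)|>\pi\sqrt{f(0)}\,x\Big)=\mathbb P(\max|B|>x),
$$
*where $X$ ranges over stationary max-stable sequences with unit Fréchet margins and $\sum_h|h|\gamma(h)<\infty$.*

The law that Grenander and Rosenblatt (1953) obtained for Gaussian series is thus exactly the least favourable law for extremes.

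## 4 The row–column bootstrap

### 4.1 The algorithm and its weights

Niu et al. (2025) apply the stationary bootstrap of Politis and Romano (1994) to the row indices and, independently, to the column indices. In each direction, circular blocks with uniform starting points and geometric lengths of mean $1/\theta_n$ are joined and cut off at total length $n$.

Let $R_i$ count how often row $i$ is drawn, let $S_j$ count how often column $j$ is drawn, and let $\oplus$ denote addition modulo $n$. The bootstrapped quantities are
$$
\hat\gamma^\star(h)=\frac{m_n}{n^2}\sum_{t\in\Lambda_n}R_{t_1}S_{t_2}I_tI_{t\oplus h},\qquad
G_n^\star=\frac n{\sqrt{m_n}}\sum_{\|h\|\le r_n}\big(\hat\gamma^\star(h)-\mathbb E^\star\hat\gamma^\star(h)\big)\tilde\psi_h .
$$
Here $\mathbb E^\star$ and $\mathbb P^\star$ are conditional on the data. The bootstrap threshold $c_n^\star(\alpha)$ is the conditional $(1-\alpha)$-quantile of $\sup|G_n^\star|$.

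### 4.2 Asymptotic distribution of the bootstrapped statistic

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, $r_n\to\infty$, $r_n^4/m_n\to0$ and $\theta_n\to0$.*

*(a) If $n\theta_n\to\infty$, the conditional law of $G_n^\star$ converges weakly, in probability, to the law of $\sqrt3\,G$. Moreover, $c_n^\star(\alpha)\to\sqrt3\,c(\alpha)$ in probability, and*
$$
\lim_n\mathbb P\big(T_n>c_n^\star(\alpha)\big)\le2\bar\Phi(\sqrt3\,z_{\alpha/2}),\qquad
\lim_n\mathbb P\big(T_n>c_n^\star(\alpha)/\sqrt3\big)=\alpha .
$$

*(b) If $n\theta_n\to\vartheta<\infty$, then $\liminf_n\mathbb P^\star(G_n^\star=0)\ge e^{-2\vartheta}$.*

By passing to subsequences, no choice of $\theta_n\to0$ makes the bootstrap consistent. In case (a), division by $\sqrt3$ repairs it.

The conditions of Niu et al. (2025), where $\theta_n=r_n/m_n$ and $m_n=o(n)$, belong to case (a). An independent Fréchet field is already a counterexample to their Theorems 3 and 5. Their proof treats the resampled rectangles as independent, although rectangles in one band share their rows or their columns. Indeed,
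$$
R_iS_j-1=(R_i-1)+(S_j-1)+(R_i-1)(S_j-1),
$$
and each of these three orthogonal terms contributes the full variance.

Their experiments take $\theta_n=1/n$, which belongs to case (b). For independent data, the ratio of the mean bootstrap variance at lag zero to the true variance then tends to $(2-2/e)^2-1\approx0.60$; see Appendix C. This may explain why the factor three went unnoticed.

The table compares the limiting thresholds, in units of $\sigma$, with the bootstrap in case (a).

| $\alpha$ | True threshold | Threshold in (3) | Smallest bootstrap threshold | Bootstrap level at most |
|---|---|---|---|---|
| 0.10 | 1.645 to 2.241 | 2.241 | 2.849 | 0.0044 |
| 0.05 | 1.960 to 2.498 | 2.498 | 3.395 | 0.00069 |
| 0.01 | 2.576 to 3.023 | 3.023 | 4.461 | 0.0000082 |

## 5 Examples

For a max-moving average with coefficients $\beta(s)\ge0$, rescaled to unit margins, the shapes are the level sets of $\beta$, and
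$$
f(0)=\sum_{s,t}\min\{\beta(s),\beta(t)\}\Big/\sum_s\beta(s).
$$
Take $g\equiv1$ and $\beta(s)=\phi^{|s_1|+|s_2|}\mathbf 1(|s_1|+|s_2|\le5)$. If $\phi=1/2$, then $f(0)=1886/65$ and $416<c(0.05)<532$. If $\phi=1$, there is a single shape, with 61 sites, so $c(\alpha)=4\pi^2\sqrt{61}\,z_{\alpha/2}$ exactly. The thresholds reported for this family by Niu et al. (2025) at $n=50$ are smaller. Their experiments include a marginal standardization step, which our theorems do not cover.

A Brown–Resnick field with variogram $V(h)=\operatorname{var}(W_h-W_0)$ has $\gamma(h)=2\bar\Phi(\sqrt{V(h)}/2)$. The summability condition in Assumption 1 holds for every power variogram. For $g\equiv1$, the 5% threshold in (3) is
$$
2.498\cdot4\pi^2\Big(2\sum_{h\in\mathbb Z^2}\bar\Phi\big(\sqrt{V(h)}/2\big)\Big)^{1/2}.
$$

---

# SUPPLEMENTARY MATERIAL

Appendix A establishes a limit theorem with deterministic weights. Appendix B proves Theorems 1–4, and Appendix C proves Theorem 5. We abbreviate $m=m_n$. The constant $c$ may change at each appearance and depends only on $X$ and $g$.

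## A Preliminaries

### A.1 Classical inequalities

We use four published results.

1. **Poincaré inequality** (Last and Penrose, 2017, Theorem 18.7). If $F$ is a square integrable function of a Poisson process $\eta$ with intensity $\mu$, then $\operatorname{var}F(\eta)\le\int\mathbb E[(F(\eta+\delta_y)-F(\eta))^2]\,\mu(dy)$.
2. **Anderson's inequality** (Anderson, 1955). If $\xi,\xi'$ are centered Gaussian vectors and $\operatorname{cov}\xi'-\operatorname{cov}\xi$ is positive semidefinite, then $\mathbb P(\|\xi\|>x)\le\mathbb P(\|\xi'\|>x)$ for every norm.
3. **Lévy's inequality** (Ledoux and Talagrand, 1991, Proposition 2.3). The partial sums $\zeta_1,\dots,\zeta_k$ of independent symmetric random vectors satisfy $\mathbb P(\max_i\|\zeta_i\|>x)\le2\mathbb P(\|\zeta_k\|>x)$.
4. **S-inequality** (Latała and Oleszkiewicz, 1999). If $\xi$ is centered Gaussian in a separable Banach space and $\mathbb P(\|\xi\|>x)=2\bar\Phi(z)$, then $\mathbb P(\|\xi\|>ax)\le2\bar\Phi(az)$ for $a\ge1$.

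### A.2 Bounds for the kernels

Put $H_n=\mathbb Z^2\cap(-n/2,n/2]^2$ and $b_h=(1+|h_1|)^{-1}(1+|h_2|)^{-1}$. Then $\sum_hb_h^2<\infty$ and $\sum_{h\in H_n}b_h\le c(\log n)^2$.

**Lemma 1.** *We have $\|\tilde\psi_h\|_\infty\le cb_h$ for $h\in H_n$. For fixed $h$, $\tilde\psi_h\to\psi_h$ uniformly, so that also $\|\psi_h\|_\infty\le cb_h$.*

*Proof.* For integers $|l|\le n/2$ and $k\le n$, the geometric sum satisfies $|n^{-1}\sum_{j=1}^ke^{2\pi\mathrm ilj/n}|\le(1+|l|)^{-1}$. Sum by parts in both indices of $\tilde\psi_h$. The resulting coefficients are one value of $g$, its first differences along two edges, and its mixed differences. By Assumption 2, their absolute values have a bounded sum. This proves the bound. The convergence is that of Riemann sums of a Lipschitz function. ∎

### A.3 Linearization in the clusters

Let $\tau_k=\sum_{\|h\|\ge k}\sum_s\nu[0,h,s]$. Since $\nu[0,h,s]\le\min\{\gamma(h),\gamma(s)\}$, Assumption 1 gives
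$$
\tau_0=\sum_Cq(C)|C|^3\le2\sum_h(2\|h\|+1)^2\gamma(h)<\infty, \tag{6}
$$
and hence $\tau_k\to0$.

Let $\eta_n$ be the Poisson process of clusters at level $a_m$. Its intensity is $\rho\nu$, where $\rho=-\log(1-1/m)$ and $m\rho\to1$. For $u,u':\Lambda_n\to\mathbb R$, put $\langle u,u'\rangle_n=n^{-2}\sum_tu_tu'_t$, with norm $\|u\|_n$. Define
$$
Z_n(u;h)=\frac{\sqrt m}n\sum_{t\in\Lambda_n}u_t\big(I_tI_{t\oplus h}-\mathbb E[I_tI_{t\oplus h}]\big),
$$
$$
L_n(u;h)=\frac{\sqrt m}n\int\sum_{t\in\Lambda_n}u_t\mathbf 1(t,t\oplus h\in C)\,(\eta_n-\rho\nu)(dC).
$$

**Lemma 2.** *For all deterministic $u$, all $h\in H_n$ and all $k\ge0$,*
$$
\mathbb E\big(Z_n(u;h)-L_n(u;h)\big)^2\le\frac{c\|u\|_n^2}m,\qquad
\sum_{h\in H_n,\ \|h\|\ge k}\mathbb EL_n(u;h)^2\le c\|u\|_n^2\tau_k .
$$

*Proof.* Adding a cluster $C$ to $\eta_n$ changes $I_tI_s$ by $\mathbf 1(t,s\in C)$, up to an error of absolute value at most $\mathbf 1(t\in C)I_s+\mathbf 1(s\in C)I_t$. Since $\mathbb EI_t^2=1/m$, Minkowski's inequality bounds the $L^2(\mathbb P)$-norm of the change in $Z_n-L_n$ by
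$$
n^{-1}\sum_{t\in\Lambda_n}\bar u_t\mathbf 1(t\in C),\qquad \bar u_t=|u_t|+|u_{t\oplus(-h)}|.
$$
The $\nu$-integral of the square of this bound is $n^{-2}\sum_{s,t}\bar u_s\bar u_t\gamma(s-t)\le4f(0)\|u\|_n^2$. The Poincaré inequality gives the first claim.

For the second, use $2|u_tu_s|\le u_t^2+u_s^2$ and symmetry to obtain
$$
\mathbb EL_n(u;h)^2=\frac{m\rho}{n^2}\sum_{s,t}u_tu_s\,\nu[t,t\oplus h,s,s\oplus h]\le\frac{m\rho}{n^2}\sum_tu_t^2\sum_s\nu[t,t\oplus h,s].
$$
For fixed $t$, the vectors $(t\oplus h)-t$ with $h\in H_n$ are distinct and have norm at least $\|h\|$. Summing over $\|h\|\ge k$ completes the proof. ∎

### A.4 A limit theorem with weights

We have $\|\kappa_C\|_{\ell^2}^2\le|C|^3$. By (6), the series $Z=\sum_C\sqrt{q(C)}N_C\kappa_C$ therefore converges in $L^2(\mathbb P;\ell^2)$, and by (1) it has covariance $\Sigma$. Lemma 1 shows that $z\mapsto\sum_hz_h\psi_h$ is a bounded map from $\ell^2$ to the continuous functions on $\Pi^2$. This map sends $\kappa_C$ to $\Psi_C$. Thus (4) defines a continuous field, and $G=\sum_hZ_h\psi_h$.

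All processes below take values in the separable Banach space spanned, in the uniform norm, by the continuous functions and the countably many $\tilde\psi_h$.

**Proposition 1.** *Let $u^1,\dots,u^p$ be deterministic weights depending on $n$, and put $\varepsilon_n=\max\{\sqrt m/n,\,n^{-1/2}\}$. Suppose that for some $v>0$, all $a,a'$ and both coordinate vectors $e$,*
$$
\varepsilon_nn^{-2}\sum_t|u^a_t|^3\to0,\qquad\|u^a-u^a_{\cdot\oplus e}\|_n\to0,\qquad\langle u^a,u^{a'}\rangle_n\to v\mathbf 1(a=a'). \tag{7}
$$
*Let $K_n\subset H_n$ eventually contain every fixed lag. Then the processes $\sum_{h\in K_n}Z_n(u^a;h)\tilde\psi_h$, $a\le p$, converge jointly in distribution to independent copies of $\sqrt v\,G$. The same holds along subsequences.*

*Proof.* **Part 1: reduction to finitely many lags.** By Lemmas 1 and 2, replacing $Z_n$ by $L_n$ causes an error whose expected uniform norm is $O((\log n)^2/\sqrt m)=o(1)$. By the Cauchy–Schwarz inequality, the lags $\|h\|\ge k$ then contribute an expected uniform norm $O(\sqrt{\tau_k})$, uniformly in $n$. By Theorem 3.2 of Billingsley (1999), it suffices to find the joint limit of finitely many $L_n(u^a;h)$.

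**Part 2: covariances.** For $u=u^a$ and $u'=u^{a'}$, the covariance of $L_n(u;h)$ and $L_n(u';h')$ is
$$
m\rho\sum_{s\in\mathbb Z^2}\ n^{-2}\sum_{t:\ t,t+s\in\Lambda_n}u_tu'_{t+s}\,\nu[t,t\oplus h,t+s,(t+s)\oplus h'].
$$
The term indexed by $s$ is bounded by $\gamma(s)\|u\|_n\|u'\|_n$. For fixed $s,h,h'$, the boundary affects only a set $E$ of $O(n)$ sites $t$. Hölder's inequality and (7) give
$$
n^{-2}\sum_{t\in E}u_t^2\le(|E|/n^2)^{1/3}\Big(n^{-2}\sum_t|u_t|^3\Big)^{2/3}\to0 .
$$
That term therefore equals $\langle u,u'_{\cdot\oplus s}\rangle_n\,\nu[0,h,s,s+h']+o(1)$. By (7) and dominated convergence, the covariance tends to $v\mathbf 1(a=a')\Sigma(h,h')$.

**Part 3: normality.** Let $F(C)$ be the integrand of $L_n(u;h)$, including the factor $\sqrt m/n$. The arithmetic–geometric mean inequality yields
$$
\rho\int|F|^3d\nu\le\frac{\rho m^{3/2}}{n^3}\sum_{s,t,t'}|u_su_tu_{t'}|\,\nu[s,t,t']\le\frac{\rho m^{3/2}\tau_0}{n^3}\sum_t|u_t|^3\to0 .
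$$
The same limit holds for any finite linear combination $F$ of such integrands. The compensated Poisson integral of $F$ has log-characteristic function
$$
\rho\int(e^{\mathrm iF}-1-\mathrm iF)\,d\nu=-\frac\rho2\int F^2d\nu+O\Big(\rho\int|F|^3d\nu\Big).
$$
Part 2 and the Cramér–Wold device finish the proof. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 1

The kernel $\tilde\psi_h$ has period $n$ in each coordinate of $h$. Hence $\tilde J_n=(m/n^2)\sum_{h\in H_n}\tilde\psi_h\sum_{t\in\Lambda_n}\tilde I_t\tilde I_{t\oplus h}$. Expanding the product gives
$$
G_n=\sum_{h\in H_n}Z_n(1;h)\tilde\psi_h-\frac2mZ_n(1;0)\sum_{h\in H_n}\tilde\psi_h .
$$
By Lemmas 1 and 2, the last term is uniformly $O_{\mathbb P}((\log n)^2/m)$. Apply Proposition 1 with the single weight $u\equiv1$. ∎

### B.2 Proof of Theorem 2

**Part 1: the lower bound.** Since $D_C>0$ almost everywhere, $w_C>0$ and $\sigma>0$. By (4), $G(\omega^+)$ is centered normal with variance $\sigma^2$, which gives the lower bound.

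If the functions $\Psi_C/w_C$ coincide, then $G$ is $G(\omega^+)$ times a distribution function, and $T=|G(\omega^+)|$. Otherwise the pair $(G(\omega),G(\omega^+))$ is non-degenerate for some $\omega$. The event $\{|G(\omega^+)|\le\sigma x<|G(\omega)|\}$ then has positive probability, and the inequality is strict.

**Part 2: domination by a sheet.** Define a measure on $\Pi^2$ by
$$
M(dy)=\sum_Cq(C)\,w_C\,g(y)D_C(y)\,dy .
$$
Its total mass is $\sigma^2$. Let $W$ be Gaussian white noise with control measure $M$.

Take points $\omega^1,\dots,\omega^k$ and real numbers $a_1,\dots,a_k$, and put $\varphi=\sum_ja_j\mathbf 1_{[0,\omega^j]}$. Since $gD_C$ is non-negative with integral $w_C$, the Cauchy–Schwarz inequality gives
$$
\operatorname{var}\sum_ja_jG(\omega^j)=\sum_Cq(C)\Big(\int\varphi\,gD_C\Big)^2\le\int\varphi^2\,dM=\operatorname{var}\sum_ja_jW([0,\omega^j]).
$$
By Anderson's inequality,
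$$
\mathbb P\big(\max_j|G(\omega^j)|>\sigma x\big)\le\mathbb P\big(\max_j|W([0,\omega^j])|>\sigma x\big). \tag{8}
$$

**Part 3: the upper bound.** Apply (8) to a dyadic grid with coordinates $0=y_0<\dots<y_k=2\pi$, and write $W_{ij}=W([0,y_i]\times[0,y_j])$. The vectors $(W_{ij})_{j\le k}$ have independent symmetric increments in $i$. The scalars $W_{kj}$ have independent symmetric increments in $j$. Two applications of Lévy's inequality give
$$
\mathbb P\big(\max_{i,j}|W_{ij}|>\sigma x\big)\le2\,\mathbb P\big(\max_j|W_{kj}|>\sigma x\big)\le4\,\mathbb P(|W_{kk}|>\sigma x)=8\bar\Phi(x).
$$
Refine the grid and use the continuity of $G$. ∎

We record a standard consequence. The distribution function of $T$, the norm of a centered Gaussian element of a separable space, is positive and log-concave on $(0,\infty)$. By (5) it is less than one and tends to zero at the origin. It is therefore continuous, and strictly increasing on $(0,\infty)$.

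### B.3 Proof of Theorem 3

**Part 1: fields with prescribed shapes.** Take distinct shapes $C_1,\dots,C_k$ and numbers $q_j>0$ with $\sum_jq_j|C_j|=1$. For independent unit Fréchet variables $V^j_t$, the field
$$
X_t=\max_{j\le k}\max_{s\in C_j}q_jV^j_{t-s} \tag{9}
$$
is stationary and max-stable, with unit margins and a finite range of dependence. It has $q(C_j)=q_j$ and no other shapes. If the $q_j$ are equal, then
$$
G/\sigma=\sum_jN_j\Psi_{C_j}\Big/\Big(\sum_jw_{C_j}^2\Big)^{1/2}. \tag{10}
$$

Let $\xi_L$ have the Fejér density $(2\pi L)^{-1}|\sum_{l=0}^{L-1}e^{\mathrm ily}|^2$ on $(-\pi,\pi]$. This density is symmetric and bounded by $\min\{L/(2\pi),\pi/(2Ly^2)\}$. Thus $\mathbb P(|\xi_L|\le\delta)\le L\delta/\pi$ and $\mathbb P(|\xi_L|>\delta)\le\pi/(L\delta)$. For fixed $j\ge1$, as the integer $K$ tends to infinity,
$$
\log|\xi_{K^j}|\big/\log K\to-j\quad\text{in probability}. \tag{11}
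$$

**Part 2: proof of (a).** Let $C_j$ be a rectangle with $K^j\times K^{k+1-j}$ sites, and take equal $q_j$. All these shapes have $K^{k+1}$ sites, and the family is invariant under the lattice symmetries.

The function $D_{C_j}/(4\pi^2K^{k+1})$ is the density of $(\xi,\xi')$ modulo $2\pi$, where $\xi$ and $\xi'$ are independent and distributed as $\xi_{K^j}$ and $\xi_{K^{k+1-j}}$. In the limit, this density puts mass $1/4$ at each corner of $\Pi^2$. By the assumption on $g$,
$$
w_{C_j}/(4\pi^2K^{k+1})\to g(0,0)/4 .
$$
For $1\le a\le b\le k$, put $\omega^{a,b}=(K^{1/2-a},K^{b-k-1/2})$. Symmetry and (11) give
$$
\Psi_{C_j}(\omega^{a,b})/(4\pi^2K^{k+1})\to\mathbf 1(a\le j\le b)\,g(0,0)/4 .
$$
By (10), $G(\omega^{a,b})/\sigma\to k^{-1/2}(N_a+\dots+N_b)$, jointly in $(a,b)$. Therefore
$$
P_g(x)\ge\mathbb P\Big(\max_{a\le b}k^{-1/2}|N_a+\dots+N_b|>x\Big).
$$
As $k\to\infty$, Donsker's theorem and the formula of Feller (1951) show that the right-hand side tends to
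$$
\mathbb P(\max B-\min B>x)=8\sum_{l\ge1}(-1)^{l-1}\,l\,\bar\Phi(lx).
$$
The function $y\bar\Phi(y)$ decreases on $[1,\infty)$. For $x\ge1$, the series is thus at least the sum of its first two terms.

**Part 3: proof of (b).** Take equal $q_j$ and the parallelograms
$$
C_j=\{(l+l',l'):0\le l<K^j,\ 0\le l'<K^{2k+1-j}\}.
$$
They have equal cardinalities, so the $w_{C_j}$ are equal. The function $\Psi_{C_j}/w_{C_j}$ is the distribution function of $(\xi,\xi'-\xi)$ modulo $2\pi$, where $\xi$ and $\xi'$ are independent and distributed as $\xi_{K^j}$ and $\xi_{K^{2k+1-j}}$. By (11), $\xi'/\xi\to0$ in probability. In particular, $\xi$ and $\xi'-\xi$ have opposite signs with probability tending to one.

For $1\le b\le k$, let $\delta=K^{-b-1/2}$ and $\omega^b=(2\pi-\delta,2\pi-\delta)$. The random point lies outside $[0,\omega^b]$ exactly when $\xi$ or $\xi'-\xi$ belongs to $(-\delta,0)$. By (11), the probability of this event tends to zero if $j\le b$ and to one if $j>b$.

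Hence $G(\omega^b)/\sigma\to k^{-1/2}(N_1+\dots+N_b)$, jointly in $b$. Letting $K\to\infty$ and then $k\to\infty$ gives
$$
P_g(x)\ge\mathbb P(\max|B|>x)=4\sum_{l\ge0}(-1)^l\,\bar\Phi\big((2l+1)x\big)\ge4\bar\Phi(x)-4\bar\Phi(3x).\qquad∎
$$

### B.4 Proof of Theorem 4

On $\mathbb Z$, the condition $\sum_h|h|\gamma(h)<\infty$ gives $\tau_0<\infty$ as in (6). Thus $G$ is continuous by the argument at the start of Appendix A.4. Since $D_C$ is even, $w_C=\Psi_C(\pi)=\pi|C|$ and $\sigma=\pi\sqrt{f(0)}$.

The proof of (8) applies unchanged on $[0,\pi]$. There, $W([0,\omega])/\sigma$ is a Brownian motion evaluated at time $M([0,\omega])/\sigma^2\in[0,1]$. This gives the upper bound.

For the lower bound, use (9) with intervals $C_j$ of length $K^j$ and with $q_j$ proportional to $K^{-2j}$. Then
$$
G(\omega)/\sigma=k^{-1/2}\sum_{j=1}^kN_j\,\mathbb P(|\xi_{K^j}|\le\omega).
$$
By (11), the value at $\omega=K^{1/2-a}$ tends to $k^{-1/2}(N_a+\dots+N_k)$ for $a=1,\dots,k$. Let $K\to\infty$, then let $k\to\infty$ and apply Donsker's theorem. ∎

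## C Proofs in Section 4

### C.1 The resampling weights

Put $U_t=R_{t_1}S_{t_2}-1$, and let $U'$ be an independent copy built from $R'$ and $S'$.

**Lemma 3.** *If $\theta_n\to0$ and $n\theta_n\to\infty$, the pair $U,U'$ satisfies (7) in probability, with $v=3$.*

*Proof.* Let $n\ell_1,\dots,n\ell_N$ be the lengths of the row blocks after truncation, so that $\sum_k\ell_k=1$. Put $Q=\sum_k\ell_k^2$. Positions $i$ and $j$ of the resample lie in the same block with probability $(1-\theta_n)^{|i-j|}$. Hence
$$
\mathbb EQ=n^{-2}\sum_{i,j=1}^n(1-\theta_n)^{|i-j|}\le\frac2{n\theta_n}. \tag{12}
$$
Given the lengths, the blocks $A_k$ are independent, uniformly placed arcs of $\mathbb Z/n\mathbb Z$, and $R=\sum_k\mathbf 1_{A_k}$.

Condition on the lengths and put $O_{kl}=|A_k\cap A_l|/n$ for $k\ne l$. Since $\mathbb E[O_{kl}\mid A_k]=\ell_k\ell_l$, the overlaps of distinct unordered pairs are uncorrelated. Also $\mathbb EO_{kl}^2\le\ell_k\ell_l\min(\ell_k,\ell_l)$. It follows that
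$$
n^{-1}\sum_iR_i^2=1+2\sum_{k<l}O_{kl}
$$
has conditional mean $2-Q$ and conditional variance at most $2Q$. In the same way, given both sets of lengths, $n^{-1}\sum_iR_iR_i'$ has mean $1$ and variance at most $Q$.

By (12), these two averages tend in probability to $2$ and $1$. The same holds for the columns. Since $\sum_iR_i=\sum_jS_j=n$,
$$
\|U\|_n^2=\Big(\frac1n\sum_iR_i^2\Big)\Big(\frac1n\sum_jS_j^2\Big)-1\to3,
$$
$$
\langle U,U'\rangle_n=\Big(\frac1n\sum_iR_iR_i'\Big)\Big(\frac1n\sum_jS_jS_j'\Big)-1\to0 .
$$

Given the lengths, $R_i-R_{i\oplus1}$ is a sum of $N$ independent centered variables, each with variance at most $2/n$. Therefore
$$
\mathbb E(R_i-R_{i\oplus1})^2\le2\,\mathbb EN/n\le2(\theta_n+1/n)\to0 .
$$
Together with $\mathbb ES_j^2\le2$ and the symmetry between rows and columns, this gives the second condition in (7).

Finally, $R_i$ is conditionally a sum of independent Bernoulli variables with total mean one. Its factorial moments are at most one, so $\mathbb ER_i^3\le5$ and $\mathbb E|U_t|^3\le26$. Since $\varepsilon_n\to0$, the first condition in (7) follows. ∎

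The same calculation shows that $\mathbb E\|U\|_n^2=(2-\mathbb EQ)^2-1$ for any $\theta_n$. For independent data this is exactly the variance ratio at lag zero, because $\sum_tU_t=0$. When $\theta_n=1/n$, (12) gives $\mathbb EQ\to\int_0^1\!\int_0^1e^{-|x-y|}\,dx\,dy=2/e$. This yields the value quoted in Section 4.2.

### C.2 Proof of Theorem 5

**Part 1: centering.** We have $\mathbb E^\star[R_iS_j]=1$ and $\sum_tU_t=0$. Thus $G_n^\star=\sum_{\|h\|\le r_n}\big(Z_n(U;h)+\Delta_n(h)\big)\tilde\psi_h$, where
$$
\Delta_n(h)=\frac{\sqrt m}n\sum_{t\in\Lambda_n}U_t\big(\mathbb E[I_tI_{t\oplus h}]-\mathbb E[I_0I_h]\big).
$$
The difference of expectations vanishes unless $t+h\notin\Lambda_n$, which happens for at most $2n\|h\|$ sites. It is bounded by $1/m$, and $\mathbb E|U_t|\le2$. Hence $\mathbb E|\Delta_n(h)|\le4\|h\|/\sqrt m$.

The assumptions imply that $r_n<n/2$ eventually, so Lemma 1 applies. Since $b_h\|h\|\le1$, the terms $\Delta_n(h)\tilde\psi_h$ have total expected uniform norm at most $cr_n^2/\sqrt m\to0$.

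**Part 2: conditional convergence.** We use the two-replicate device of Hoeffding (1952). Let $G_n^{\star\star}$ be built from $U'$ and the same data, and let $F$ be a bounded Lipschitz functional.

By Lemma 3, every subsequence has a further subsequence along which (7) holds almost surely. The weights are independent of the data, so we may condition on them and apply Proposition 1. Part 1 and bounded convergence then give
$$
\mathbb EF(G_n^\star)\to\mathbb EF(\sqrt3\,G),\qquad \mathbb E\big[F(G_n^\star)F(G_n^{\star\star})\big]\to\big(\mathbb EF(\sqrt3\,G)\big)^2 .
$$
The left-hand sides are the first two moments of $\mathbb E^\star F(G_n^\star)$. This variable therefore converges to $\mathbb EF(\sqrt3\,G)$ in $L^2$. On a separable space, countably many such $F$ determine weak convergence. This proves the first assertion of (a).

**Part 3: thresholds and levels.** The distribution function of $T$ is continuous and strictly increasing on $(0,\infty)$, so $c_n^\star(\alpha)\to\sqrt3\,c(\alpha)$ in probability. By Theorem 1, the two rejection probabilities in (a) converge to $\mathbb P(T>\sqrt3\,c(\alpha))$ and to $\alpha$. Since $\mathbb P(T>c(\alpha))=2\bar\Phi(z_{\alpha/2})$, the S-inequality bounds the first limit by $2\bar\Phi(\sqrt3\,z_{\alpha/2})$.

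**Part 4: proof of (b).** With probability $(1-\theta_n)^{2(n-1)}$, each direction consists of a single block. On that event every row and every column is drawn exactly once, so $U=0$ and $G_n^\star=0$. This probability tends to $e^{-2\vartheta}$. ∎
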